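# Exponentially Accurate Look-ahead in Bayesian Optimization: Nested Expectations and Maximizations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step look-ahead acquisition functions in Bayesian optimization (BO) alternate expectations with global maximizations. Multilevel Monte Carlo approximates them to accuracy $\varepsilon$ with about $\varepsilon^{-2}$ samples, provided that the maximizations can be solved. We show that no power of $1/\varepsilon$ is needed. For every fixed horizon, batch size and dimension, a deterministic algorithm approximates the acquisition function uniformly, and finds a globally $\varepsilon$-optimal design, in a number of bit operations polynomial in the size of the data and in $\log(1/\varepsilon)$. This holds for squared-exponential and half-integer Matérn kernels, with or without noise, and needs no uniqueness, margin or growth assumption.

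The result follows from a general theorem that eliminates any nest of suprema, infima and integrals applied to a bounded semialgebraic function of $m$ variables. Its running time is a polynomial of degree $m^{O(m)}$, and degree $2^{\Omega(m)}$ is necessary.

## 1 Introduction

BO decides where to evaluate an expensive function by maximizing an acquisition function built from a Gaussian process (GP) posterior [2]. A $k$-step look-ahead acquisition function values a design by the reward that the best policy collects over $k$ rounds [3–6]. When $k$ rounds remain, its maximizer is the Bayes-optimal decision. It is defined by a Bellman recursion in which Gaussian expectations alternate with non-concave maximizations.

Yang et al. [1] introduced multilevel Monte Carlo (MLMC) for this problem. For two-step batch expected improvement and three-step expected improvement, they reduce the sample cost from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2}|\log\varepsilon|^3)$, assuming access to a global optimizer. They leave longer horizons open. They also suggest that $O(\varepsilon^{-1})$ might be reachable, and name the non-smoothness of the integrand as the obstacle.

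**We prove that, at any fixed horizon, the cost of look-ahead is polynomial in $\log(1/\varepsilon)$, with every maximization included.**

Existing bounds for repeated nesting are polynomial in $1/\varepsilon$. Syed and Wang [7] obtain cost close to $\varepsilon^{-2}$ for nested expectations of any fixed depth. Şen, Hu and Kuhn [8] obtain scenario complexity $O(\varepsilon^{-2})$ for optimizing such nests, and quantum algorithms reach about $\varepsilon^{-1}$ [9].

High precision is known to be affordable in more restricted situations. Maximization and integration are hard for general smooth polynomial-time functions [10], but Konečný and Neumann [11] give a class of *univariate* functions on which both are efficient. The volume of a fixed compact basic semialgebraic set can be computed in time almost linear in the number of digits [12]. A bounded univariate semialgebraic function can be integrated in polynomial time [13, Lemma D.10]. Polyhedral structure gives exact methods for the one-step knowledge gradient on a finite set [14] and for multistage linear programs with random costs [15]. None of these results covers multivariate nonlinear problems in which integration and maximization alternate.

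Our method draws on the parametrizations of Yomdin and Gromov [17, 18] and on the complex cells of Binyamini and Novikov [19]. From them we take graded subdivisions, the use of the fastest-varying function as a coordinate, and the control of algebraic functions through omitted values. What we add is an algorithm that repeats such a parametrization through the whole nest at polynomial cost.

The contributions are the following.

- (i) Any fixed number of suprema, infima and integrals can be eliminated to $p$ digits in polynomial time, uniformly in the remaining variables (Theorem 1).
- (ii) Standard kernels have explicit surrogates whose Gram matrices are accurate in a *relative* sense, however close the design points are (Lemma 3). This handles the singularities of noise-free regression.
- (iii) Look-ahead at fixed horizon, batch size and dimension is therefore solvable in polynomial time (Theorem 2). So are non-convex stochastic control problems of fixed horizon and dimension with semialgebraic data (Corollary 3).

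These are complexity results. The degree of the polynomial is large, and we do not propose the algorithm as a replacement for MLMC at moderate accuracy.

Section 2 gives the intuition and the BO setting, and Section 3 recalls the algebraic tools. Section 4 presents the algorithm and the main result, and Section 5 gives further consequences. Proofs are in the appendices.

## 2 Bayesian Optimization

### 2.1 Brief overview of intuition and result

The Gaussian expectations in look-ahead do not smooth the whole belief state. A design enters the state deterministically, and its observation moves the posterior mean only along a line. Each maximization creates kinks. Without noise there are discontinuities too: for a differentiable GP, an observation next to an old one reveals a directional derivative, while an exact repeat reveals nothing.

Semialgebraic functions accommodate kinks and discontinuities, and are closed under maximization. They are not closed under integration [16]. Quadrature does not repair this at polynomial cost, because a sum such as $\sum_{i=1}^S\sqrt{x+i}$ has algebraic degree $2^S$.

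We therefore never form a long sum of semialgebraic functions. We cut the domain into polynomially many pieces and change coordinates on each, so that all the functions involved become polynomials up to an error $2^{-p}$. The innermost operation can then be done exactly. Its result is semialgebraic, and we repeat.

### 2.2 Detailed Construction

#### 2.2.1 Gaussian process regression

Let $\mathcal X=[0,1]^d$. The prior has constant mean $\mu_0$ and covariance
$$\Sigma_0(x,x')=\sigma^2\kappa(|x-x'|_A),\qquad |z|_A^2=z^TAz,$$
where $\sigma^2>0$ and the positive definite matrix $A$ contains the lengthscales. We fix one of the profiles
$$\kappa(r)=e^{-r^2/2}\qquad\text{or}\qquad\kappa(r)=\pi_\nu(r)e^{-r}.\tag{1}$$
The second is the Matérn kernel with $\nu\in\{\frac12,\frac32,\dots\}$. Here $\pi_\nu$ is a rational polynomial, for example $\pi_{5/2}(r)=1+r+r^2/3$. Both kernels have continuous, positive spectral densities.

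Observations carry independent Gaussian noise of variance $\tau^2\ge0$. The data $\mathcal D=\{(z_i,y_i)\}_{i=1}^n$ have distinct locations, with $n\ge1$, and $f^*(\mathcal D)=\max_iy_i$. The data and $\mu_0,\sigma^2,\tau^2,A$ are rational, and together they form the input.

#### 2.2.2 Acquisition Functions

For a batch $x\in\mathcal X^q$, let $Y\in\mathbb R^q$ have the posterior predictive law given $\mathcal D$. Put $r=(\max_jY_j-f^*(\mathcal D))_+$. As in [1], define
$$\alpha_0(x;\mathcal D)=\mathbb E[r],\qquad
\alpha_l(x;\mathcal D)=\mathbb E\Big[r+\sup_{x'\in\mathcal X^q}\alpha_{l-1}\big(x';\mathcal D\cup\{(x,Y)\}\big)\Big].$$
The $k$-step look-ahead $q$-expected improvement is $\alpha=\alpha_{k-1}(\cdot\,;\mathcal D)$.

We use the reparameterization trick [23]. Let $J=kq$, and let $K$ be the prior covariance matrix of observations at $z_1,\dots,z_n,x_1,\dots,x_J$. If $\tau=0$, first delete each $x_j$ that repeats an earlier location, since it changes neither the posterior nor the reward. Then $K$ is positive definite.

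Let $L$ be the diagonal block of the lower Cholesky factor of $K$ that belongs to the new points. Let $\mu$ be their posterior mean vector. Define
$$G(x_1,\dots,x_J,\xi)=\Big(\max_j\,(\mu+L\xi)_j-f^*(\mathcal D)\Big)_+,\tag{2}$$
where deleted indices are ignored and $G=0$ if all are deleted.

For standard normal $\xi$, the entries of $\mu+L\xi$ generate the successive predictive laws, and the $j$th entry involves only $x_1,\dots,x_j$ and $\xi_1,\dots,\xi_j$. Each reward is an increment of $f^*$, so the rewards telescope. Grouping the variables into batches gives
$$\alpha(x^{(1)})=\mathbb E_{\xi^{(1)}}\sup_{x^{(2)}}\mathbb E_{\xi^{(2)}}\cdots\sup_{x^{(k)}}\mathbb E_{\xi^{(k)}}G.\tag{3}$$

## 3 Semialgebraic Functions

A *semialgebraic set* is given by a Boolean combination of sign conditions on integer polynomials. Its *size* is the bit length of this formula, with polynomials written densely. A semialgebraic function is given by its graph. A vector-valued function is given by the graphs of its components separately, so its components do not count as variables.

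Time means bit operations. Sizes and the dimension parameter $m$ are taken to be at least $2$, and $\|\cdot\|$ is the maximum norm.

**Proposition 1** ([21]; [22, Theorems 13.22 and 14.16]). *For input of size $s$ in $v$ real variables, each of the following takes time $s^{v^{O(1)}}$:*

- *(a) converting a first-order formula with a bounded number of quantifier blocks into an equivalent quantifier-free formula;*
- *(b) listing the sign vectors realized by a family of polynomials, with a real algebraic point realizing each.*

All our formulas have $O(m^2)$ variables. We call an operation *elementary* if it takes time $s^{m^{O(1)}}$ on input of size $s$. Precision parameters count as part of the input, in unary. A composition of a bounded number of elementary operations is elementary. Determinants with polynomial entries are elementary as well, by evaluation and interpolation.

## 4 Eliminating Nested Operations

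### 4.1 Polynomial formulation of a nest

For $N\ge2$, let $\Lambda_0,\dots,\Lambda_N$ be the Lagrange polynomials for the nodes $l/N$, multiplied by $8^{-N}$. We call them *basis polynomials*. On $[0,1]$,
$$\sum_l|\Lambda_l|\le8^{-N}\sum_l\frac{N^N}{l!(N-l)!}\le(2e/8)^N\le1.\tag{4}$$

A *curve* is a map
$$H(x,v)=\sum_{l=0}^Na_l(x)\Lambda_l(v),\qquad x\in[0,1]^j,\quad v\in[0,1],$$
stored as the list of its semialgebraic coefficients $a_l$. The choice of basis matters. In this basis a coefficient of an interpolant is a multiple of a single function value, whereas a monomial coefficient would be a long sum.

**Lemma 1 (One variable).** *Let $j<m$, let $c:[0,1]^j\times[0,1]\to[-2^\beta,2^\beta]^S$ be semialgebraic, and let $\delta=2^{-P}$, for integers $\beta\ge0$ and $P\ge1$. An elementary operation computes the following objects. All curves have degree $N=O(P+\beta)$ and coefficients bounded by $2^{\beta+3N}$.*

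*(a) A partition of $[0,1]^{j+1}$ into semialgebraic sets $E$, each with a semialgebraic map $v_E:E\to[0,1]$ and a curve $H_E$, such that*
$$\|c(x,t)-H_E(x,v_E(x,t))\|\le\delta\quad\text{on }E.$$
*Conversely, for all $E$, $x$ and $v$, the point $H_E(x,v)$ is within $\delta$ of $c(x,t)$ for some $t$.*

*(b) A list of curves $H'_E$ such that, for all $x$ and every positively homogeneous $\lambda$-Lipschitz function $\Phi:\mathbb R^S\to\mathbb R$,*
$$\Big|\int_0^1\Phi(c(x,t))\,dt-\sum_E\int_0^1\Phi(H'_E(x,v))\,dv\Big|\le\lambda\delta.$$

**Lemma 2 (All variables).** *Let $j\le m$, let $c:[0,1]^j\to[-2^\beta,2^\beta]^S$ be semialgebraic of size $s$, and let $\delta=2^{-P}$. In time $(s+P+\beta)^{m^{O(m)}}$ one can compute a partition of $[0,1]^j$ into semialgebraic sets $C$, with semialgebraic maps $u_C:C\to[0,1]^j$ and polynomial maps $\Pi_C$, such that*
$$\|c-\Pi_C\circ u_C\|\le\delta\quad\text{on }C.$$
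*The components of $\Pi_C$ are dyadic combinations of products of basis polynomials. Their degrees and coefficient bit lengths are at most $2^{O(m)}(P+\beta)$, independently of $s$.*

Now let each of $Q_1,\dots,Q_h$ be a supremum, an infimum or an integral over $[0,1]$, where $Q_i$ acts on a variable $t_i$. A *tree* of height $h$ has all its leaves at depth $h$. Each leaf carries a bounded function of $(u,t_1,\dots,t_h)\in[0,1]^{j+h}$, which is its value.

A vertex $w$ at depth $i\ge1$ with value $V_w$ makes the *contribution* $Q_iV_w$ to its parent. The parent's value is the maximum, minimum or sum of its children's contributions, according as $Q_i$ is a supremum, infimum or integral. An ordinary nest is a tree with one leaf.

> **Algorithm 1: One round of elimination**
>
> **Input:** a tree of height $h\ge1$ with semialgebraic leaves, and a tolerance $\delta$.
>
> **Output:** a partition of the free variables and, for each piece, a change of coordinates and a tree of height $h-1$ with semialgebraic leaves.
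>
> 1. For $i=h,\dots,1$ and each vertex $w$ at depth $i$:
>    - Collect the coefficient functions of all leaves below $w$ into a vector $c_w$. For $i=h$ this is the leaf function itself.
>    - Apply Lemma 1 to $c_w$ in the variable $t_i$. Use part (b) if $Q_i$ is an integral, and part (a) otherwise.
>    - Replace the subtree at $w$ by one copy for each curve, with that curve in place of $c_w$.
> 2. Apply Lemma 2 to the coefficients collected at the root. Each piece now has a tree with polynomial leaves.
> 3. Compute the values at depth $h-1$ exactly, and make these vertices the leaves.

**Theorem 1 (Elimination).** *Let $G:[0,1]^j\times[0,1]^h\to[-1,1]$ be semialgebraic of size $s$, and let $m=j+h$. Given $Q_1,\dots,Q_h$ and $p$, one can compute a semialgebraic function $g$ such that*
$$\sup_{x\in[0,1]^j}\big|g(x)-Q_1\cdots Q_hG(x,t_1,\dots,t_h)\big|\le2^{-p},$$
*deterministically and in time $(s+p)^{m^{O(m)}}$.*

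No continuity of $G$ is required. Lemmas 1 and 2 are proved in Appendix A, and Theorem 1 in Appendix B.

### 4.2 Semialgebraic approximation of the kernel

To apply Theorem 1 to (3), we must approximate (2) uniformly. A uniform approximation of the kernel is not enough, since $K$ is arbitrarily ill-conditioned when design points approach each other. Write $\Psi(t)=\kappa(\sqrt t)$.

**Lemma 3 (Surrogate kernel).** *Let $M,P\ge1$ and $b\ge5$ be integers, and put $t_i=2^{i-b}$. In time polynomial in $M+P+b$, with a constant factor depending on $d$ and $\kappa$, one can compute a function $\tilde\Psi$ with the following properties.*

- *It is a rational polynomial in $\sqrt t$ on each of $[0,t_0]$ and $[t_0,t_1]$. It is a rational polynomial in $t$ on each later $[t_i,t_{i+1}]$, and it vanishes after polynomially many of these intervals.*
- *For all $z_1,\dots,z_M\in\mathbb R^d$ and $a\in\mathbb R^M$,*
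$$\Big|\sum_{i,j}a_ia_j(\Psi-\tilde\Psi)(|z_i-z_j|^2)\Big|\le2^{-P}\sum_{i,j}a_ia_j\Psi(|z_i-z_j|^2).\tag{5}$$

The proof is in Appendix C.

### 4.3 Main Result

**Theorem 2.** *Fix a kernel from (1) and $k,q,d\ge1$, and let $m=kq(d+1)$. Given an input of bit length $s$ as in Section 2.2, and $\varepsilon=2^{-p}$, a deterministic algorithm computes a semialgebraic function $\hat\alpha$ and a real algebraic design $\hat x\in\mathcal X^q$ such that*
$$\sup_{x\in\mathcal X^q}|\hat\alpha(x)-\alpha(x)|\le\varepsilon,\qquad\alpha(\hat x)\ge\sup_x\alpha(x)-\varepsilon.$$
*It uses at most*
$$C_{d,\kappa}\,\big(s+\log_2(1/\varepsilon)\big)^{m^{O(m)}}$$
*bit operations.*

The proof is in Appendix D.

**Remark 1.** The cost is polynomial in the number of observations. The lengthscales, the noise level and the separation of the data affect it only through their bit lengths. For every $k$, $q$ and $d$, it is $o(\varepsilon^{-\gamma})$ for every $\gamma>0$.

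## 5 Further Results

The proofs for this section are in Appendix E. The first result concerns the distance to the maximizer, which is the error criterion in the main theorem of [1].

**Corollary 1 (Maximizer Convergence).** *Suppose that the set $S^*$ of maximizers is nonempty and that $\alpha(x)\le\max\alpha-\lambda\operatorname{dist}(x,S^*)^2$ on $\mathcal X^q$, for a given $\lambda\in(0,1]$. For fixed $k,q,d$, a rational design within $\varepsilon$ of $S^*$ can be computed in time polynomial in $s+\log(1/(\lambda\varepsilon))$.*

On a finite candidate set, neither the kernel nor the dimension matters.

**Corollary 2 (Arbitrary priors).** *Let the current belief on a finite set be given by a rational mean vector, a rational covariance matrix, a rational noise variance and a rational incumbent, of total bit length $s$. The $k$-step look-ahead $q$-expected improvement of every batch can be computed to within $2^{-p}$ in time $(s+p)^{(2kq)^{O(kq)}}$.*

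**Corollary 3 (Stochastic control).** *Consider a control problem of fixed horizon, with actions and disturbances in unit cubes of fixed dimension. Suppose that:*

- *the feasible actions form a nonempty set that depends semialgebraically on the history;*
- *the conditional densities of the disturbances and the total reward are semialgebraic functions, defined for all histories, with given bounds.*

*Then the optimal value can be computed to within $2^{-p}$ in time polynomial in the input size and $p$.*

Finally, the exponent $m^{O(m)}=2^{O(m\log m)}$ in Theorem 1 is close to optimal. The example adapts the lower bounds for quantifier elimination in [24, 25].

**Proposition 2.** *For every even $m\ge4$ there are inputs to Theorem 1 of arbitrarily large size $s$, with $p=O(m)$ and only suprema and integrals, for which every valid output has size $s^{\Omega(2^{m/2})}$.*

## 6 Future Directions

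Proposition 2 concerns the size of a uniform approximation to a general nest. It leaves open a much smaller exponent for GP look-ahead, and a much smaller power of $\log(1/\varepsilon)$ on a fixed instance.

A practical method would replace quantifier elimination by numerical tracking of the places where an inner maximizer switches, and would use graded quadrature between them. Such a rule could also serve as a control variate within MLMC. We have not tested either idea.

## A Proof of Lemmas 1 and 2

### A.1 Sections and bands

The *fibre* of $B\subset\mathbb R^j\times\mathbb R$ over $x$ is $\{t:(x,t)\in B\}$. Call a nonempty semialgebraic set a *section* if its nonempty fibres are points, and a *band* if they are open intervals. A partition is *adapted* to a set if that set is a union of its parts.

Given finitely many semialgebraic sets, an elementary operation produces an adapted partition into sections and bands. To obtain it, close the defining polynomials under $\partial_t$ and list their sign vectors. By Thom's lemma [22], each sign vector defines a set whose fibres are empty, points or open intervals. Split this set according to whether the fibre is a point.

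**Lemma 4.** *Let $B\subset\mathbb R^j\times[-1,1]$ and $c:B\to[-1,1]^S$ be semialgebraic. An elementary operation partitions $B$ into sections and bands with the following property. If $(t_-,t_+)$ is the fibre of a band over $x$, then each $c_i(x,\cdot)$ extends to a holomorphic function on the strip $t_-<\operatorname{Re}z<t_+$ that omits the values $\pm2$.*

*Proof.* For each polynomial $F(x,t,y)$ in the formula for the graph of $c_i$, put $F^*=(y^2-4)F$. Following Collins [20], form a family $\mathcal R$ of polynomials in $(x,t)$. It consists of the coefficients of each $F^*$ in $y$, and the principal subresultant coefficients of each truncation of $F^*$ with its $y$-derivative.

The pattern of vanishing of $\mathcal R$ at $(x,z)$, for complex $z$, determines the degree of $F^*(x,z,\cdot)$ and the degree of its gcd with its derivative. It therefore determines the number of distinct roots.

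Take a partition adapted to $B$ and to the following sets:

1. for each $i$, the points where $c_i(x,\cdot)$ is discontinuous;
2. for each $R\in\mathcal R$, the points $(x,t)$ such that $R(x,\cdot)\not\equiv0$ and $t$ is the real part of a complex zero of $R(x,\cdot)$;
3. for each $i$ and each of its polynomials $F$, the set where $F(x,t,c_i(x,t))=0$.

Each of these sets is defined with a bounded number of quantifiers, so the operation is elementary. The sets in 1 and 2 have finite fibres, so no band meets them.

Fix a band fibre $(t_-,t_+)$ over $x$, an index $i$ and a point $t$ of the fibre. The graph formula holds at $y=c_i(x,t)$ and at no other $y$. Hence some $F$ with $F(x,t,\cdot)\not\equiv0$ vanishes there. By 3, $F(x,\cdot,c_i(x,\cdot))$ vanishes on the whole fibre.

By 2, each $R(x,\cdot)$ either vanishes identically or has no zero in the strip. So the nonzero polynomial $F^*(x,z,\cdot)$ has constant degree and a constant number of distinct roots there. By continuity of roots, their multiplicities are locally constant. Each root is then locally a simple root of a fixed $y$-derivative, and is holomorphic in $z$.

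The strip is simply connected, so the distinct roots form globally defined holomorphic branches that never meet. Two of them are the constants $\pm2$. The continuous function $c_i(x,\cdot)$ follows a single branch along the fibre. Since $|c_i|\le1$, this branch is neither of the two constants, and so it omits $\pm2$. ∎

### A.2 Interpolation

Schottky's theorem [26, Chapter XII] gives an absolute constant $C_0$ with the following property. If a function is holomorphic on a disc, omits $\pm2$ and has modulus at most $1$ at the centre, then it is bounded by $C_0$ on the concentric disc of half the radius.

Divide each $[2^{-l-1},2^{-l}]$, for $1\le l<N$, into four equal intervals, and add their reflections about $\frac12$. This gives a family $\mathcal I$ of $8(N-1)$ intervals covering $[2^{-N},1-2^{-N}]$. Each $I\in\mathcal I$ is at distance $r\ge4|I|$ from $\{0,1\}$.

Let $\varphi:(0,1)\to[-1,1]$ extend holomorphically to $0<\operatorname{Re}z<1$, omitting $\pm2$. Schottky's theorem and Cauchy's estimate give
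$$|\varphi^{(N+1)}|/(N+1)!\le C_0(2/r)^{N+1}\quad\text{on }I.$$
Its interpolant $\varphi_I$ at $N+1$ equally spaced nodes of $I$ therefore satisfies
$$\sup_I|\varphi-\varphi_I|\le C_0(2|I|/r)^{N+1}\le C_02^{-N}.\tag{6}$$

### A.3 Proof of Lemma 1

Divide $c$ by $2^\beta$. We obtain errors of at most $(C_0+2)2^{-N}$ for the rescaled function, so $N=P+\beta+O(1)$ suffices.

*Part (b).* Apply Lemma 4 to $c$. For a band with fibre $(t_-,t_+)$ over $x$, and $I=[y_0,y_0+|I|]\in\mathcal I$, let the curve interpolate
$$v\mapsto(t_+-t_-)|I|\;c\big(x,\;t_-+(t_+-t_-)(y_0+|I|v)\big)$$
at the nodes $l/N$. Let the curve be zero where the fibre is empty.

By homogeneity, the integral of $\Phi$ along the displayed map equals the integral of $\Phi(c(x,\cdot))$ over the corresponding subinterval of the fibre. By (6), interpolation changes it by at most $\lambda C_02^{-N}$ times the length of that subinterval.

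The subintervals have disjoint interiors and cover $[0,1]$ up to measure $2\cdot2^{-N}$. On the remainder, $|\Phi(c)|\le\lambda$ because $\Phi(0)=0$. This proves the error bound.

*Part (a).* Adjoin the component $c_0(x,t)=t$ and apply Lemma 4. Refine the bands by a partition adapted to all the sets $\{|\partial_tc_i|\ge|\partial_tc_{i'}|\}$. On each resulting band $B$, some index $i^*$ satisfies $|\partial_tc_{i^*}|\ge|\partial_tc_i|$ for all $i$. In particular, $|\partial_tc_{i^*}|\ge1$.

The map $\theta(x,t)=(x,c_{i^*}(x,t))$ is therefore injective on $B$, and $c\circ\theta^{-1}$ is $1$-Lipschitz on every fibre of $\theta(B)$. Apply Lemma 4 to $c\circ\theta^{-1}$ on $\theta(B)$.

In each new band, rescale the fibre affinely to $y\in(0,1)$. In this coordinate $c\circ\theta^{-1}$ becomes a $2$-Lipschitz function $\varphi(y)$ whose components satisfy (6). Cut the band at the endpoints of the intervals of $\mathcal I$, assigning each endpoint to one side, and pull the pieces back by $\theta$. Assign curves as follows.

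- If $y\in I\in\mathcal I$, use the interpolant $\varphi_I$, and let $v_E$ be the relative position of $y$ in $I$.
- On the two end pieces, use the constants $\varphi(2^{-N})$ and $\varphi(1-2^{-N})$. The error is at most $2\cdot2^{-N}$.
- On a section arising at any stage, use the constant value of $c$ at its unique point over $x$.
- If a piece has an empty fibre over $x$, use the constant $c(x,0)$.

Take $v_E=0$ on end pieces and sections, and discard the component $c_0$. Both assertions of (a) follow.

In both parts, each component of a coefficient is a multiple of a single value of one $c_i$. It is defined with a bounded number of quantifiers from $c_i$, the band and, in (a), $c_{i^*}$. Thus the whole construction is elementary. Before undoing the rescaling, the coefficients are bounded by $8^N$. ∎

### A.4 Proof of Lemma 2

We obtain error $(j+1)\delta$ by induction on $j$. Increasing $P$ by $\lceil\log_2(j+1)\rceil$ then gives the statement. For $j=0$, round the algebraic numbers $c_i$ to dyadic rationals.

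For $j\ge1$, apply Lemma 1(a) in the last variable. Apply the induction hypothesis to the vector of all coefficients $a_{E,l}$. This gives pieces $C'$, maps $u_{C'}$ and polynomials $\Pi_{C',E,l}$. On $C=E\cap(C'\times[0,1])$, take
$$u_C(x,t)=\big(u_{C'}(x),v_E(x,t)\big),\qquad\Pi_C(u,v)=\sum_l\Pi_{C',E,l}(u)\Lambda_l(v).$$

By (4), the error grows by at most $\delta$. Each of the $j$ steps multiplies $P+\beta$ by at most a constant and raises the size to a power $m^{O(1)}$. This gives the stated bounds. ∎

## B Proof of Theorem 1

Read integrals as upper integrals until measurability is known. We only use that these are $1$-Lipschitz in the supremum norm. The theorem, applied to each inner nest, shows that every integrand is a uniform limit of semialgebraic functions and hence is Borel.

Start with the one-leaf tree for $G$. Run Algorithm 1 for $h$ rounds with $\delta=2^{-P}$, treating each tree produced by a round separately in the next. We choose $P$ at the end. Let $Z$ be the total running time.

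**The rounds are well defined.** When step 1 reaches depth $i$, every leaf function has the form
$$\sum_a c_a(u,t_1,\dots,t_i)\,B_a(t_{i+1},\dots),\qquad\sum_a|B_a|\le1.$$
Here the $c_a$ are semialgebraic and the $B_a$ are products of basis polynomials. This holds initially with a single term, and substituting a curve preserves it by (4).

After step 2, the leaves are rational polynomials. A sum of their integrals is again a polynomial. A maximum of their suprema, or a minimum of their infima, is defined with two quantifiers. So step 3 is elementary at each vertex and gives semialgebraic leaves.

**Error.** For a vertex $w$ at depth $i$, we have $V_w=\Phi_w(c_w)$, where $\Phi_w$ maps a constant coefficient vector to the value of the subtree at $w$. Suprema, infima, integrals and sums are positively homogeneous, and hence so is $\Phi_w$. Its Lipschitz constant is at most the number $\lambda_w$ of leaves in the subtree.

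By Lemma 1, the combined contribution of the copies of $w$ differs from the contribution of $w$ by at most $\lambda_w\delta$, uniformly. For an integral this is part (b). For a supremum or infimum it follows from the two assertions of part (a).

The root value is $1$-Lipschitz in any single contribution, so it changes by at most $\lambda_w\delta$. Step 2 likewise changes it by at most $\lambda_{\rm root}\delta$, after composition with $u_C$. Step 3 is exact. Processing $w$ takes at least $\lambda_w$ operations, so the total error is at most $Z\delta$.

**Output.** After $h$ rounds, each chain of pieces $C_1,\dots,C_h$ ends in a tree of height zero, that is, a semialgebraic function $g_{C_1\dots C_h}$. The graph of $g$ is the union over chains of the sets defined by
$$\exists u_1,\dots,u_h:\quad\bigwedge_{r=1}^h\big(u_{r-1}\in C_r,\ u_r=u_{C_r}(u_{r-1})\big)\ \wedge\ y=g_{C_1\dots C_h}(u_h),$$
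where $u_0=x$. Eliminating these at most $m^2$ variables is elementary.

**Size of the leaves.** Suppose for now that no vertex ever has more than $2^P$ children. Let $2^\beta$ be the current bound on the coefficient functions, starting with $\beta=0$.

Each depth in step 1 multiplies $P+\beta$ by at most a constant. Step 2 multiplies it by at most $2^{O(m)}$, and step 3 adds at most $P$. Hence $P+\beta\le2^{O(m^2)}P$ throughout. It follows that a single number
$$W=(s+P)^{m^{O(1)}}$$
bounds $s$, $P+\beta$ and the size of every polynomial leaf produced in step 2. In particular, the size of a polynomial leaf does not depend on the size of its tree.

**Size of the trees.** Let $z(i,r)$ be the largest size of a vector $c_w$ collected at depth $i$ in round $r$. Put $z(i,r)=1$ if $r=0$, or if $i$ exceeds the height of the trees in round $r$.

A vertex at depth $i$ has at most $z(i,r-1)$ children just before step 3 of round $r-1$. (In the initial tree it has at most one.) There are two cases in round $r$.

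- The vertex is a leaf. Then its function is $G$, or was computed by an elementary operation from at most $z(i,r-1)$ polynomials of size $W$.
- The vertex is not a leaf. Then each of its at most $z(i,r-1)$ old children supplies coefficients, computed by an elementary operation from an input of size $O(W+z(i+1,r))$.

In both cases, for some $a=m^{O(1)}$,
$$z(i,r)\le\big(W\,z(i,r-1)\,z(i+1,r)\big)^a.$$
Induction on $r+h-i$ gives
$$\log z(i,r)\le(3a)^{r+h-i}\log W\le(3a)^{2m}\log W.$$

Together with Lemma 2, this shows that one round on one tree takes time $W^{m^{O(m)}}$, and produces at most that many trees. There are at most $m$ rounds. Including the assembly of the output, we get
$$Z\le(s+P)^\gamma,\qquad\gamma=m^{O(m)},$$
where the integer $\gamma$ does not depend on $P$.

**Choice of $P$.** Take $P=100\gamma^2(s+p)$. Then
$$\log_2Z\le\gamma\log_2(2P)\le2\gamma\sqrt P\le P/5\le P-p.$$
The bound on the number of children in a given round used our supposition only for earlier rounds. So this inequality justifies the supposition by induction on the rounds. It also gives $Z\delta\le2^{-p}$. Finally, $Z\le(s+p)^{O(\gamma\log\gamma)}=(s+p)^{m^{O(m)}}$. ∎

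## C Proof of Lemma 3

Constants $C$ depend only on $d$ and $\kappa$. Let $\ell=M+d$ and $\rho(z)=(\Psi-\tilde\Psi)(|z|^2)$. For a given dyadic $\eta>0$, we first construct $\tilde\Psi$ so that $\rho\in C^{2\ell}(\mathbb R^d)$ and
$$\|\partial\rho\|_{L^1}\le\eta\quad\text{for every partial derivative of order at most }2\ell.\tag{7}$$
We then deduce (5).

**Construction.** Let $\chi$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $\chi'$ a constant multiple of $(t-1)^{2\ell}(2-t)^{2\ell}$ in between. It is $C^{2\ell}$, with derivatives up to that order bounded by $(C\ell)^{C\ell}$. Put
$$\chi_0(t)=\chi(t/t_0),\qquad\chi_i(t)=\chi(t/t_i)-\chi(t/t_{i-1}).$$
For $i\ge1$, $\chi_i$ is supported in $[t_i/2,2t_i]$.

The function $\kappa$ is entire, and $\Psi$ is holomorphic and bounded on $\operatorname{Re}t>0$. Let $\kappa_N$ be the degree-$N$ Taylor polynomial of $\kappa$ at $0$. Let $\Psi_i$ be the degree-$N$ Taylor polynomial of $\Psi$ at $2t_i$, with its coefficients rounded to rationals so that
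$$|\Psi-\Psi_i|\le C(4/5)^N\quad\text{on the disc }|t-2t_i|\le\tfrac85t_i.$$
These coefficients are computable in polynomial time by power-series arithmetic. Define
$$\tilde\Psi(t)=\chi_0(t)\kappa_N(\sqrt t)+\sum_{i=1}^I\chi_i(t)\Psi_i(t).$$
This has the required piecewise form, and
$$\Psi-\tilde\Psi=\chi_0\cdot\big(\Psi-\kappa_N(\sqrt t)\big)+\sum_{i=1}^I\chi_i\cdot(\Psi-\Psi_i)+\big(1-\chi(t/t_I)\big)\Psi.$$

For real $z\ne0$, consider the complex polydisc $|\zeta_j-z_j|\le|z|/(25\sqrt d)$. On it, $t=\sum_j\zeta_j^2$ satisfies $|t-|z|^2|\le|z|^2/10$. So the following bounds hold on the polydisc:

- $|\Psi(t)-\kappa_N(\sqrt t)|\le C(2|z|)^{N+1}$, if $|z|^2\le2t_0\le1/16$;
- $|\Psi(t)-\Psi_i(t)|\le C(4/5)^N$, if $t_i/2\le|z|^2\le2t_i$;
- $|\Psi(t)|\le Ce^{-|z|/2}$, for every $z$.

By Cauchy's estimate, a derivative of order $r$ at $z$ costs an extra factor of at most $r!(C/|z|)^r$. Take $N\ge2\ell$. The derivatives of the first term up to order $2\ell$ then tend to zero at the origin, so $\rho\in C^{2\ell}$. For $t_I\ge1$, Leibniz's rule gives
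$$\|\partial\rho\|_{L^1}\le(C\ell/t_0)^{C\ell}\Big(t_I^{d/2}(4/5)^N+e^{-\sqrt{t_I}/4}\Big).$$
Thus (7) holds with $N$ and $\sqrt{t_I}$ both of order $\ell(b+\log\ell)+\log(1/\eta)$.

**Relative error.** Applying $(1-\Delta)^\ell$ and using (7), the Fourier transform of $\rho$ satisfies
$$|\hat\rho(\omega)|\le(d+1)^\ell\eta\,(1+|\omega|^2)^{-\ell}.\tag{8}$$

We use the Turán–Nazarov inequality [27]. If $F(r)=\sum_{j=1}^Ma_je^{i\lambda_jr}$ with real $\lambda_j$, and $E$ is a subset of positive measure of an interval $U$, then
$$\sup_U|F|\le(C_1|U|/|E|)^{M-1}\sup_E|F|.$$
The constant $C_1$ is absolute. In particular, the frequencies need not be separated.

Let $F(\omega)=\sum_ja_je^{i\omega\cdot z_j}$. For a unit vector $\theta$, put $e(\theta)=\int_{1/2}^1|F(r\theta)|^2dr$. By Markov's inequality, $|F(r\theta)|^2\le4e(\theta)$ on a subset of $[\frac12,1]$ of measure at least $\frac14$. Taking $U=[0,\max(1,r)]$ gives
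$$|F(r\theta)|^2\le C^M(1+r^2)^{M-1}e(\theta)\qquad(r\ge0).$$

Fourier inversion, (8) and polar coordinates now yield
$$\Big|\sum_{i,j}a_ia_j\rho(z_i-z_j)\Big|\le C^M\eta\int_0^\infty\frac{r^{d-1}\,dr}{(1+r^2)^{d+1}}\int_{S^{d-1}}e(\theta)\,d\theta\le C^M\eta\int_{|\omega|\le1}|F|^2.$$

The spectral density of the kernel is nonnegative, and is bounded below by a positive constant on the unit ball. So the last integral is at most $C\sum_{i,j}a_ia_j\Psi(|z_i-z_j|^2)$. Taking $\log_2(1/\eta)=P+O(M)$ proves (5). ∎

## D Proof of Theorem 2

Let $\vartheta=1+\sigma^2+\tau^2$. This bounds the Euclidean norm of every row of the Cholesky factor of $K$. Let $\eta=2^{-P}\le\frac12$, with $P$ chosen in Step 5.

**Step 1: The surrogate covariance.** Choose $t_0=2^{-b}\le1/32$ with $8t_0<|z_i-z_j|_A^2$ for all $i\ne j$. We can take $b$ polynomial in $s$. Apply Lemma 3 with $M=n+J$, and define $\tilde K$ like $K$, with $\tilde\Psi$ in place of $\Psi$.

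Inequality (5), applied to the points multiplied by $A^{1/2}$, gives
$$(1-\eta)K\preceq\tilde K\preceq(1+\eta)K\tag{9}$$
for all designs. Define $\tilde\mu$, $\tilde L$ and $\tilde G$ from $\tilde K$ as in (2).

**Step 2: Uniform perturbation bounds.** Index the data by $1$ and the new points by $2$ in block matrices. Let $\Gamma$ be the Cholesky factor of $K$, so that $L=\Gamma_{22}$. By (9), $\tilde K=\Gamma(I+E)\Gamma^T$ with $\|E\|_{\rm op}\le\eta$.

Let $U$ be the lower Cholesky factor of $I+E$. Then $U-U^{-T}=EU^{-T}$ has operator norm at most $2\eta$. Since $U^{-T}$ is upper triangular, the entries of $U$ below the diagonal are at most $2\eta$ in absolute value. On the diagonal, $|U_{ii}-1|\le|U_{ii}-1/U_{ii}|\le2\eta$. As $\tilde L=LU_{22}$, we get
$$|\tilde L_{ij}-L_{ij}|\le2\eta J\vartheta.$$

Put $\bar y=y-\mu_0\mathbf 1$ and $R^2=\bar y^TK_{11}^{-1}\bar y$. Block multiplication gives
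$$\mu-\mu_0\mathbf 1=\Gamma_{21}\Gamma_{11}^{-1}\bar y,\qquad\tilde\mu-\mu=LE_{21}(I+E_{11})^{-1}\Gamma_{11}^{-1}\bar y.$$
Thus $|\mu_j-\mu_0|\le\vartheta R$ and $|\tilde\mu_j-\mu_j|\le2\eta\vartheta R$. For $\xi\in[-T,T]^J$ and all designs, it follows that
$$|\tilde G-G|\le2\eta\vartheta(R+J^2T).\tag{10}$$

To bound $R$, run Step 1 once with $P=1$. The resulting $\tilde K_{11}$ is a positive definite rational matrix of polynomial bit length, and $R^2\le\frac32\bar y^T\tilde K_{11}^{-1}\bar y$. This is a computable bound of polynomial bit length.

**Step 3: A small formula for $\tilde G$.** Partition $\mathcal X^J$ by comparing all the squared distances $|x_j-z_i|_A^2$ and $|x_j-x_{j'}|_A^2$ with $0$ and with the breakpoints of $\tilde\Psi$. This is elementary by Proposition 1(b). On each part, the deleted indices are fixed.

On each part, the entries of $\tilde K$ are polynomials in the designs and in those distances that are at most $\sqrt{2t_0}$. By the choice of $t_0$, each $x_j$ is that close to at most one data point. So at most $J^2$ distances are needed as auxiliary variables, whatever the value of $n$.

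The entries of $\tilde\mu$ are polynomials in the same variables. Let $\Delta_{ij}$ be the minor of $\tilde K$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$, and put $\Delta_{00}=1$. The entries of its Cholesky factor are
$$\Delta_{ij}\big/\sqrt{\Delta_{j-1,j-1}\Delta_{jj}}\qquad(i\ge j).$$
Only the at most $J^2$ entries of $\tilde L$ occur in $\tilde G$. Its graph therefore has an existential formula in $O(m^2)$ variables, and a quantifier-free formula follows by an elementary operation.

**Step 4: The Gaussian weights.** Let $\phi$ be the standard normal density. For even $N$ and $y\ge0$,
$$0\le\sum_{l=0}^N\frac{(-y)^l}{l!}-e^{-y}\le\frac{y^{N+1}}{(N+1)!}.$$
Put $y=t^2/2$, restrict this polynomial to $[-T,T]$ and normalize it. With an integer $T=O(P)$ and $N=O(T^2)$, we obtain a probability density $\tilde\phi$, equal to a rational polynomial on its support, such that $\int|t|\,|\phi-\tilde\phi|\,dt\le\eta$.

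The function $G$ is $\vartheta$-Lipschitz in each $\xi_j$, and suprema and expectations over other variables preserve this. Replacing the $J$ Gaussian laws in (3) by $\tilde\phi$, one at a time, therefore changes $\alpha$ by at most $J\vartheta\eta$. Replacing $G$ by $\tilde G$ afterwards adds at most the error (10).

**Step 5: Elimination.** Choose $P$, polynomial in $s+p+m$, so that these two errors sum to at most $\varepsilon/8$. Substitute $\xi_j=T(2u_j-1)$.

Each factor $2T\tilde\phi(\xi_j)$ is nonnegative and independent of later variables, so it can be moved inside all later operations. The result is a nest of suprema and integrals over $[0,1]$, applied to
$$\tilde G\prod_{j=1}^J2T\tilde\phi(\xi_j).$$
This is a semialgebraic function of $m=J(d+1)$ variables. By Steps 2 and 4, it has a computable bound of polynomial bit length.

Divide by this bound, apply Theorem 1 with correspondingly higher precision, and scale back. This gives $\hat\alpha$ with $\sup|\hat\alpha-\alpha|\le\varepsilon/4$ in the stated time.

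Finally, the set
$$\{x\in\mathcal X^q:\hat\alpha(x')\le\hat\alpha(x)+\varepsilon/2\ \text{ for all }x'\in\mathcal X^q\}$$
is nonempty. Proposition 1 gives a real algebraic point $\hat x$ in it by an elementary operation. This point satisfies $\alpha(\hat x)\ge\sup\alpha-\varepsilon$. ∎

## E Proofs for Section 5

### E.1 Proof of Corollary 1

Apply Theorem 2 with accuracy at most $\lambda\varepsilon^2/4$. The growth condition gives $\operatorname{dist}(\hat x,S^*)\le\varepsilon/2$. Round $\hat x$ to a rational point of $\mathcal X^q$ within $\varepsilon/2$. ∎

### E.2 Proof of Corollary 2

Suppose there are $M$ candidates. Encode a choice by a variable in $[0,1]$, divided into $M$ intervals.

For each of the $M^J$ sequences of choices, compute a rational $LDL^T$ factorization of the predictive covariance, detecting zero pivots exactly. Rounding the square roots of the pivots gives the triangular factor in (2) to any required precision in polynomial time. Zero pivots give zero columns.

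The resulting $\tilde G$ is piecewise linear. Steps 4 and 5 of Appendix D now apply with $m=2J$. ∎

### E.3 Proof of Corollary 3

Let $B\ge1$ bound the absolute value of the reward. Assign reward $-2B$ to every path that contains an infeasible action. A feasible action always exists, so backward induction shows that maximizing over the full cubes now gives the constrained value.

Move the nonnegative conditional densities inside all later operations, rescale, and apply Theorem 1 with $j=0$. ∎

### E.4 Proof of Proposition 2

Let $m=2i+2$. Let $T:[0,1]\to[0,1]$ be the continuous sawtooth with $n$ equal linear pieces, each mapping onto $[0,1]$. Put $F_0(x,y)=\mathbf 1\{y=T(x)\}$ and
$$F_{l+1}(x,y)=\sup_{z\in[0,1]}\int_0^1\Big[\mathbf 1\{t<\tfrac12\}F_l(x,z)+\mathbf 1\{t\ge\tfrac12\}F_l(z,y)\Big]dt.$$

The function $F_i$ is a nest in $m$ variables. Its integrand starts from the pair $(x,y)$, replaces one entry by $z$ at each stage as $t$ dictates, and tests $F_0$ on the final pair. For fixed $i$, this integrand has size $s=O(n\log n)$.

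By induction, $F_i$ takes values in $2^{-i}\mathbb Z\cap[0,1]$, and equals $1$ exactly when $y$ is the $2^i$-fold iterate of $T$ at $x$. If $|g-F_i|\le2^{-i-2}$, then the set
$$\{x:g(x,\tfrac12)>1-2^{-i-1}\}$$
consists of exactly $n^{2^i}$ points.

Let $g$ have size $s'$. By Proposition 1 in two variables, this set is defined by a univariate formula of size $(s')^{O(1)}$. Such a formula defines at most $(s')^{O(1)}$ isolated points. Hence $s'\ge n^{\Omega(2^i)}=s^{\Omega(2^{m/2})}$. ∎
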